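# Sum-of-Norms Clustering of Planted Partitions: Sharp Recovery Thresholds with and without Kernel Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Panahi et al. (2017) proved recovery guarantees for sum-of-norms (SON) clustering and proposed the planted partition model as a test case. We determine how far such guarantees can go when Euclidean SON is applied to the adjacency rows of a graph with a fixed number $K$ of equal blocks and edge probabilities $p$ and $q$. With unit weights, and degree variance much larger than $\log n$, the threshold for perfect recovery is $(p-q)^2=K^2[p(1-p)+(K-1)q(1-q)]$. Below it, with high probability, every regularization parameter gives either $n$ singletons or one cluster. We then allow the weights to be any non-increasing function of distance. When $p$ and $q$ have a common limit and the degree variance grows polynomially, we find the best threshold over all such kernels, including its constant. At constant density it has order $|p-q|\asymp(\log n/n)^{1/4}$, whereas other convex methods succeed at $(\log n/n)^{1/2}$. At constant density, restricting the weights to nearest neighbours does not improve this order.

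## 1. Introduction

Convex formulations of clustering avoid local minima and do not need the number of clusters as input. A widely studied example is SON clustering (Pelckmans et al., 2005; Lindsten et al., 2011; Hocking et al., 2011):

$$\min_{u_1,\dots,u_n}\ \frac12\sum_{i=1}^n\|x_i-u_i\|^2+\lambda\sum_{i<j}w_{ij}\|u_i-u_j\|. \tag{1}$$

The norms are Euclidean, the weights are symmetric and non-negative, and two points share a cluster when their optimal $u_i$ agree.

Panahi et al. (2017) showed that (1) with unit weights recovers a partition whose centroids are far apart relative to the cluster diameters. They compared this condition with the spectral conditions of Kumar & Kannan (2010) and Awasthi & Sheffet (2012). One of their two stochastic examples was the planted partition model, in which $x_i$ is the $i$th row of a random adjacency matrix. They also suggested three extensions: recursive refinement of a coarse partition, almost perfect recovery, and similarity weights.

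Here we ask whether a better analysis, or these extensions, can bring SON close to the best algorithms for this model. We consider a fixed number of equal blocks. Our contributions are as follows.

- For unit weights and degree variance $\gg\log n$, we find the sharp recovery threshold and show that the entire solution path is trivial below it. This happens even for two blocks with $p=0.9$ and $q=0.1$.
- For $p,q$ with a common limit and polynomial degree variance, we find the sharp threshold for perfect recovery over all non-increasing distance kernels. The lower bound holds even if the kernel is chosen after seeing the graph and the true blocks. A Gaussian kernel attains the threshold at densities below $1/4$, and a 0/1 kernel attains it at densities between $1/4$ and $1/2$.
- At constant density, we prove a lower bound of the same order for kernels restricted to a nearest-neighbour graph.

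## 2. Related Work

Sun et al. (2021) sharpened the sufficient condition of Panahi et al. and extended it to weights that are positive on all pairs within a cluster. Jiang et al. (2020) treated Gaussian mixtures. Dunlap & Mourrat (2022) analysed localized weights in fixed dimension. Rosen & Xu (2026) bounded the estimation error through the connectivity of the weight graph.

The closest negative results concern unit weights. Dunlap & Mourrat (2024) showed that SON fails to separate nearby balls, and they expected the single cluster to shatter quickly as $\lambda$ decreases. Nguyen & Mamitsuka (2021) observed that equally spaced points on a line have a trivial path. We know of no earlier lower bound for SON on planted partitions.

Our unit-weight proof uses the cluster equations of Chiquet et al. (2017) and a monotonicity argument of Nguyen & Mamitsuka. The passage from a spectral gap to a bounded flow in Lemma 2 follows the idea of electrical routing on expanders (Kelner & Maymounkov, 2011). A fourth-root separation scale is familiar from distance-based methods for Gaussian mixtures (Dasgupta & Schulman, 2007). It is not automatic for SON, which aggregates many distances and can succeed when thresholding them fails (Section 4.5).

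## 3. Cluster Recovery with Unit Weights

**Definition 1.** Fix $K\ge2$ and split $\{1,\dots,n\}$ into *blocks* $V_1,\dots,V_K$ of size $N=n/K$. The symmetric matrix $A$ has independent Bernoulli entries on and above the diagonal. The mean $P_{ik}$ of $A_{ik}$ is $p$ if $i$ and $k$ share a block and $q$ otherwise. Both may depend on $n$. The data point $x_i$ is the $i$th row of $A$.

For $i\in V_\alpha$ write $x_i=\mu_\alpha+\xi_i$, where $\mu_\alpha=\mathbb E x_i$. Let $c(C)$ be the centroid of the points indexed by $C$, let $c_\alpha=c(V_\alpha)$, and let $c$ be the overall centroid. Put

$$L=\log n,\qquad \tau=\frac{p(1-p)+(K-1)q(1-q)}K,\qquad \omega=\sqrt{2n\tau L},$$

$$\Delta^2=\|\mu_\alpha-\mu_\beta\|^2=2N(p-q)^2\qquad(\alpha\ne\beta).$$

Thus $n\tau$ is the variance of a degree. A *cross pair* is a pair of vertices from different blocks.

**Definition 2.** SON *perfectly recovers* the blocks if its clusters are $V_1,\dots,V_K$. It recovers a *non-trivial coarsening* if its solution is constant on each block but not constant overall. Perfect recovery is a special case of this.

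We write whp for "with probability tending to one". All error terms are uniform over vertices.

A family $(u_i)$ solves (1) exactly when

$$x_i-u_i=\lambda\sum_{j\ne i}w_{ij}z_{ij} \tag{2}$$

for vectors $z_{ij}=-z_{ji}$ of norm at most one, with $z_{ij}=(u_i-u_j)/\|u_i-u_j\|$ whenever $u_i\ne u_j$.

If $n\tau/L\to\infty$, then $\omega=o(n\tau)$ and whp, for all $i\ne j$ and all $\alpha$,

$$\|\xi_i\|^2=n\tau+O(\omega),\quad \langle\xi_i,\xi_j\rangle=O(\omega),\quad \sum_{k\in V_\alpha}\xi_{ik}=O(\omega),\quad \|c_\alpha-\mu_\alpha\|\le\sqrt L. \tag{3}$$

The first three bounds follow from Bernstein's inequality, after dropping coordinates $i$ and $j$ in the second. The last follows from Markov's inequality and $\mathbb E\|c_\alpha-\mu_\alpha\|^2=K\tau$.

**Theorem 1.** *Take unit weights. Suppose that $n\tau/L\to\infty$ and $(p-q)^2/(K^3\tau)\to\Gamma\in[0,\infty]$.*

1. *If $\Gamma>1$, then for a suitable $\lambda$, SON perfectly recovers the blocks whp.*
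2. *If $\Gamma<1$, then whp, for every $\lambda\ge0$, SON returns either $n$ singletons or a single cluster.*

*Proof.* We begin with two facts about any cluster $C$ returned by SON. Subtracting from (2) its average over $C$ gives $x_i-c(C)=\lambda\sum_{j\in C\setminus\{i\}}z_{ij}$ for $i\in C$. Hence, for arbitrary vectors $y_i$,

$$\sum_{i<j\in C}\langle x_i-x_j,y_i-y_j\rangle\le\lambda|C|\sum_{i<j\in C}\|y_i-y_j\|. \tag{4}$$

Next take $j\notin C$. Let $v$ be the value of the solution on $C$, and put $z_{Cl}=(v-u_l)/\|v-u_l\|$ for $l\notin C$. With $e=-z_{Cj}$, equation (2) gives

$$x_j-c(C)=u_j-v+\lambda(|C|+1)e+\lambda\sum_{l\notin C\cup\{j\}}(z_{jl}-z_{Cl}).$$

Each summand has non-negative inner product with $e$, because the subdifferential of the norm is monotone. Therefore

$$\|x_j-c(C)\|>\lambda|C|. \tag{5}$$

Now divide the data by $\sqrt{2n\tau}$. By (3), distances within a block are $1+o(1)$, and distances between block centroids tend to $d=K\sqrt\Gamma$.

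*Part 1.* Fix $\lambda n\in(K,d)$. Then $\lambda$ exceeds the diameter of each block divided by its size. By the first step in the proof of Theorem 1 of Panahi et al., the solution is then constant on blocks. If a cluster contained two blocks, (4) with $y_i=c_\alpha$ on $V_\alpha$ would give $\lambda n\ge\min_{\alpha\ne\beta}\|c_\alpha-c_\beta\|$. This contradicts $\lambda n<d$.

*Part 2.* Since $d<K$, there is $t\in[1,K)$ with

$$t^2=d^2+\Big(\frac{K-t}{K-1}\Big)^2.$$

Set

$$B=\frac{K-t}{(K-1)t}>0,\qquad J=\frac{d^2}{t}+B=t+\frac{B(t-1)}{K-1}\ge t,$$

and let $y_i=\mu_\alpha/t+B\xi_i$ for $i\in V_\alpha$. By (3), the pair of numbers

$$\big(\|y_i-y_j\|,\ \langle x_i-x_j,y_i-y_j\rangle\big)$$

equals $(B,B)+o(1)$ within a block and $(1,J)+o(1)$ for a cross pair.

We first show that all points are fused once $\lambda n\ge t+o(1)$. Put $f_{ij}=t(\xi_i-\xi_j)$ within blocks and $f_{ij}=t(y_i-y_j)$ for cross pairs. These vectors have norm $t+o(1)$. Since $t+(K-1)tB=K$, the residuals

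$$r_i=x_i-c-\frac1n\sum_jf_{ij}$$

are $o(1)$, and they sum to zero. So $z_{ij}=(f_{ij}+r_i-r_j)/(\lambda n)$ verifies (2) for $u_i\equiv c$.

Suppose now that some $\lambda$ gives a cluster $C$ with $2\le|C|<n$. Then $\lambda n\le t+o(1)$. Let $m=|C|/n$, and let $h$ be the fraction of pairs in $C$ that lie within a block. We have $h\le\min\{1,(N-1)/(|C|-1)\}$, so $Kmh\le1$. Inequality (4) gives

$$\Psi(m,h):=hB(1-tm)+(1-h)(J-tm)\le o(1).$$

We claim that $\Psi>0$ whenever $0\le m<1$, $0\le h\le1$ and $Kmh\le1$. For $m\le1/K$, both $1-tm$ and $J-tm$ are positive. For $m\ge1/K$, linearity in $h$ leaves two cases. The case $h=0$ is clear. At $h=1/(Km)$,

$$Km\Psi=B(1-tm)+(Km-1)(J-tm).$$

This is concave in $m$, positive at $m=1/K$ and zero at $m=1$, which proves the claim. By compactness, $m=1-o(1)$, uniformly in $\lambda$ and $C$.

It follows that $c(C)=c+o(1)$. Every data point is therefore at distance $r+o(1)$ from $c(C)$, where $2r^2=1+d^2(K-1)/K$. By (4) with $y_i=x_i$ and the Cauchy–Schwarz inequality, $\lambda|C|$ is at least the root mean square distance between points of $C$, which is $\sqrt2\,r+o(1)$. This contradicts (5). □

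**Remark 1.** For $K=2$, $p=0.9$ and $q=0.1$ we have $\Gamma=8/9$. Whenever $\Gamma<1$, unit-weight SON gives no coarsening to refine recursively and no almost perfect recovery.

**Remark 2.** In this model, part 1 of Theorem 1 of Panahi et al. applies when $\Gamma>4K$, and the condition of Sun et al. applies when $\Gamma>4(1-1/K)^2$. So the positive half of our Theorem 1 was already available for $K=2$.

## 4. Cluster Recovery with Similarity Weights

**Definition 3.** *Kernel weights* have the form $w_{ij}=f(\|x_i-x_j\|)$, where $f\ge0$ is non-increasing. *Nearest-neighbour kernel weights* keep this value if one of $i,j$ is among the $k$ nearest neighbours of the other, and are zero otherwise. Ties may be broken arbitrarily.

These classes contain the Gaussian weights of Hocking et al. (2011) and their nearest-neighbour version in Chi & Lange (2015). Throughout this section we assume

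$$p,q\to p_0\in[0,\tfrac12],\qquad n\tau=n^{\theta+o(1)}\ \text{ with }\theta\in(0,1],\qquad \frac{\Delta^2}{\omega}\to S\in[0,\infty]. \tag{6}$$

Complementing the graph preserves distances, so the restriction $p_0\le1/2$ loses nothing. If $p_0>0$, then $\theta=1$. Define

$$S^*=\begin{cases}\big(1+\tfrac12\sqrt\theta\big)(1-2p_0),&0\le p_0<\tfrac14,\\[4pt] \sqrt{\tfrac52-5p_0(1-p_0)}-2p_0,&\tfrac14\le p_0\le\tfrac12.\end{cases}$$

**Theorem 2.** *Assume (6).*

1. *If $S>S^*$, there are a deterministic kernel and a deterministic $\lambda$, depending on $n,K,p,q$, for which SON perfectly recovers the blocks whp. For finite $S$, the kernel can be taken Gaussian if $p_0<1/4$ and 0/1-valued if $p_0\ge1/4$.*
2. *If $S<S^*$, then whp there are no kernel weights and no $\lambda$ for which SON recovers a non-trivial coarsening.*

**Theorem 3.** *Assume (6) with $p_0>0$. If $S<\sqrt5/2-1$ and $(1-2p_0)(1+S)<1$, then whp there are no $k$, $f$ and $\lambda$ for which SON with nearest-neighbour kernel weights recovers a non-trivial coarsening.*

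The threshold comes from a conflict between two requirements. The most remote vertex needs enough weight to be pulled into its block. A kernel that provides this weight also puts weight on cross pairs, and these pull the blocks together. Section 4.1 makes both requirements precise, and Section 4.2 counts the relevant pairs. Sections 4.3 and 4.4 then prove the theorems.

### 4.1. Deterministic Conditions

Let $\deg_w(i)=\sum_{j\ne i}w_{ij}$, and let $W_{\alpha\beta}$ be the total weight between $V_\alpha$ and $V_\beta$. Let $e_i$ be the total weight of the cross pairs at $i$, and put $E=\sum_ie_i$.

**Lemma 1.** *If SON recovers a non-trivial coarsening and $i,j$ share a block, then*

$$\|x_i-x_j\|\le\lambda\big(\deg_w(i)+\deg_w(j)\big),\qquad \lambda\min_{\alpha\ne\beta}W_{\alpha\beta}\le\frac NK\max_{\alpha,\beta}\|c_\alpha-c_\beta\|.$$

*Proof.* The first bound follows from (2) and $u_i=u_j$. Let $v_\alpha$ be the value of the solution on $V_\alpha$. By (2), the average of the $v_\alpha$ is $c$. Pairing (2) with $u_i-c$ and summing gives

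$$\lambda\sum_{\alpha<\beta}W_{\alpha\beta}\|v_\alpha-v_\beta\|=N\sum_\alpha\langle c_\alpha-v_\alpha,v_\alpha-c\rangle\le\frac NK\sum_{\alpha<\beta}\langle c_\alpha-c_\beta,v_\alpha-v_\beta\rangle.$$

The $v_\alpha$ are not all equal, so the second bound follows. □

For positive numbers $\rho_i$, real numbers $\phi_i$ and a vertex set $U$, write

$$\operatorname{Var}_\rho(\phi;U)=\min_x\sum_{i\in U}\rho_i(\phi_i-x)^2=\frac{\sum_{i<j\in U}\rho_i\rho_j(\phi_i-\phi_j)^2}{\sum_{i\in U}\rho_i}. \tag{7}$$

**Lemma 2.** *Suppose that, for some $\chi>0$, every block satisfies*

$$\sum_{i<j\in V_\alpha}w_{ij}(\phi_i-\phi_j)^2\ge\chi\operatorname{Var}_\rho(\phi;V_\alpha)\quad\text{for all }\phi. \tag{8}$$

*Put $T=\sum_i\rho_i/\min_i\rho_i$. SON perfectly recovers the blocks if $2\lambda E/N<\min_{\alpha\ne\beta}\|c_\alpha-c_\beta\|$ and*

$$\frac{\|x_i-c_\alpha\|}\lambda+\frac EN+e_i\le\frac{\chi\rho_i}{2+\log T}\quad\text{for all }\alpha\text{ and }i\in V_\alpha.$$

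*Proof.* Let $(v_\alpha)$ minimize

$$\frac N2\sum_\alpha\|v_\alpha-c_\alpha\|^2+\lambda\sum_{\alpha<\beta}W_{\alpha\beta}\|v_\alpha-v_\beta\|.$$

Its optimality conditions give $\|v_\alpha-c_\alpha\|\le\lambda E/N$, so the $v_\alpha$ are distinct. Set $u_i=v_\alpha$ on $V_\alpha$. This determines $z_{ij}$ for cross pairs. By the same conditions, the residuals

$$r_i=\frac{x_i-v_\alpha}{\lambda}-\sum_{j\notin V_\alpha}w_{ij}z_{ij}$$

sum to zero on $V_\alpha$. They satisfy $\|r_i\|\le B\rho_i$, where $B=\chi/(2+\log T)$.

Let $\mathcal L$ be the weighted Laplacian of the block, let $D=\operatorname{diag}(\rho_i)$, and put $h(s)=e^{-sD^{-1}\mathcal L}D^{-1}r$. The matrix exponential is stochastic, so $\|h_i(s)\|\le B$. Each coordinate of $h(s)$ has $\rho$-weighted mean zero. Hence (8) gives decay at rate $\chi$ in the $\rho$-weighted $\ell_2$ norm, and so $\|h_i(s)\|\le B\sqrt T e^{-\chi s}$.

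Thus $\Phi=\int_0^\infty h(s)\,ds$ solves $\mathcal L\Phi=r$, and

$$\|\Phi_i\|\le \frac B\chi\Big(1+\frac12\log T\Big)=\frac12.$$

Taking $z_{ij}=\Phi_i-\Phi_j$ within each block verifies (2). □

### 4.2. The Distribution of Distances

Set $\kappa=\theta/4$, $\nu=\sqrt{n\tau}$, and

$$b=\frac1{\sqrt{2-4p_0(1-p_0)}},\qquad a=(1-2p_0)b,\qquad \sigma=2b\sqrt{p_0(1-p_0)},\qquad \delta=bS.$$

Then $a^2+b^2=1$, $a^2+\sigma^2=b^2$ and $a\le1/\sqrt2\le b$. In these units the threshold is

$$\delta^*:=bS^*=a+\min_{0\le t\le1}\big(\sqrt{\kappa+t^2}-bt\big)\ \ge\ a(1+\sqrt\kappa). \tag{9}$$

The inequality is Cauchy–Schwarz. For $p_0<1/4$ it is an equality, attained at $t=b\sqrt\kappa/a<1$. For $p_0\ge1/4$ the minimum is at $t=1$.

By (3), distances within a block are $(\sqrt2+o(1))\nu$. For finite $S$ we also have

$$\|c_\alpha-c_\beta\|\le\nu n^{-\kappa+o(1)},\quad\text{with equality if }S>0\text{ and }\alpha\ne\beta. \tag{10}$$

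Define $Z_i=-\omega^{-1}\sum_k\xi_{ik}$. If $p_0>0$, define $G_{ij}=\langle\xi_i,\xi_j\rangle/(\omega\sqrt\tau)$. If $p_0=0$, then $\sigma=0$ and Bernstein's inequality gives $\langle\xi_i,\xi_j\rangle=o(\omega)$. To treat both cases together, we then let $G_{ij}=G_{ji}$ be auxiliary independent centred Gaussians of variance $1/(2L)$. Put

$$R_{ij}=\frac{aZ_j+\sigma G_{ij}}b,\qquad X_{ij}=aZ_i+bR_{ij},\qquad Y_{ij}=\frac b\omega\big(2n\tau-\|x_i-x_j\|^2\big).$$

Since the entries of $A$ are 0 or 1,

$$\|x_i-x_j\|^2=2n\tau+\Delta^2\mathbf 1_{\rm cross}+\sum_k\big[(1-2P_{jk})\xi_{ik}+(1-2P_{ik})\xi_{jk}\big]-2\langle\xi_i,\xi_j\rangle.$$

If $S=\infty$, this identity and (3) show that a single distance cutoff separates the cross pairs from all other pairs. The corresponding 0/1 kernel recovers the blocks for large $\lambda$. From now on $S$ is finite. Then whp

$$Y_{ij}=X_{ij}-\delta\mathbf 1_{\rm cross}+o(1). \tag{11}$$

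Kernel weights are the non-negative, non-decreasing functions of $Y_{ij}$.

The rows of $A$ are dependent because $A$ is symmetric. We remove this dependence by discarding a few coordinates. Split each block into $\lceil L\rceil$ nearly equal parts, and let $Q_\ell$ be the union of the $\ell$th parts. Let $Q$ be some $Q_\ell$, or a set of at most three vertices. *Truncate* every row by deleting the coordinates in $Q$. The truncated rows indexed by $Q$ are then independent of one another and of all remaining truncated rows.

Write $Z^Q$ and $G^Q$ for the variables computed from truncated rows, leaving the auxiliary Gaussians unchanged. By Bernstein's inequality, whp they differ from $Z$ and $G$ by $o(1)$, uniformly in $Q$.

When $p_0>0$, call a family of truncated rows *regular* if the truncated vectors $\mathbf 1/\sqrt n$ and $\xi_i/\nu$ have Gram matrix within $L^{-1/2}$ of the identity, entrywise. Whp all families are regular, by Hoeffding's inequality. When $p_0=0$, every family counts as regular.

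**Lemma 3.** *Let $j\in Q$, and condition on regular truncated rows of distinct vertices $i_1,\dots,i_m\ne j$, where $0\le m\le3$. Put $\Xi=(Z^Q_j,G^Q_{i_1j},\dots,G^Q_{i_mj})$. Then*

$$\Pr(\Xi\in\mathcal B)=n^{-\operatorname{dist}(0,\mathcal B)^2+o(1)}.$$

*This holds uniformly over the conditioning, over half-spaces $\mathcal B$ with bounded offset, and over orthants $\mathcal B=\{x\ge y\}$ with bounded $y$.*

*Proof.* For a fixed vector $s$, the graph contributes to $2L\langle s,\Xi\rangle$ a sum of independent centred terms, each of size $O(L/\omega)=o(1)$. Any auxiliary terms are Gaussian. By regularity the total variance is $2L(\|s\|^2+o(1))$. Hence

$$L^{-1}\log\mathbb E\, e^{2L\langle s,\Xi\rangle}\to\|s\|^2.$$

By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), $\Xi$ satisfies a large deviation principle with speed $L$ and rate function $\|\cdot\|^2$. This applies along every sequence of admissible conditionings. Passing to subsequences on which the parameters of $\mathcal B$ converge gives the uniformity. □

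**Lemma 4.** *Each of the following holds whp.*

(a) *All $|Z_i|\le1+o(1)$ and all $|R_{ij}|\le\sqrt2+o(1)$. For fixed $z\in[0,1)$, each $V_\alpha\cap Q_\ell$ has $n^{1-z^2+o(1)}$ vertices with $Z_i\ge z$, and likewise with $Z_i\le-z$.*

(b) *For all $i$ and $y$, at most $n^{(1-y_+^2)_++o(1)}$ vertices $j$ have $R_{ij}\ge y$. For fixed $y\in[0,1)$ and all $i$, the block of $i$ contains at least $n^{1-y^2-o(1)}$ such vertices.*

(c) *For all $y$, at most $n^{2-y_+^2+o(1)}$ pairs have $X_{ij}\ge y$.*

(d) *For fixed $y,y'\ge0$, at most $n^{3-y^2-y'^2+o(1)}$ triples of distinct vertices have $R_{ij}\ge y$ and $R_{ij'}\ge y'$.*

(e) *For fixed $\eta\in(0,1)$, two vertices $i\in V_1$ satisfy both $Z_i\le-1+\eta$ and $\max_jR_{ij}\le1+\eta$.*

(f) *Fix $z,z'\in[0,1)$ and $g\ge0$ with $z^2+z'^2+g^2<2$. For $\alpha\ne\beta$, at least $n^{2-z^2-z'^2-g^2-o(1)}$ pairs $(i,j)\in V_\alpha\times V_\beta$ have $Z_i\ge z$, $Z_j\ge z'$ and $G_{ij}\ge g$.*

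*Proof.* Truncation errors are absorbed by shifting thresholds by an arbitrarily small constant. We leave these shifts implicit. Once the variables are bounded, statements for all $y$ follow from a finite grid and monotonicity.

The bounds on maxima in (a) follow from Lemma 3 and a union bound. The counts in (a) and (b) follow from Chernoff's bound within each $Q_\ell$. For (b) we condition on the truncated row of $i$, which makes the relevant indicators independent.

For (c), (d) and (e), let $Q$ consist of the two or three vertices involved. On the event of regularity, Lemma 3 bounds the probability of $\{\pm Z_i\ge z,\ R_{ij}\ge y\}$ by $n^{-z_+^2-y_+^2+o(1)}$. Covering the bounded range of $(Z_i,R_{ij})$ by a fine grid and applying Markov's inequality gives (c), since $a^2+b^2=1$. Independence given row $i$ yields (d) in the same way.

Markov's inequality also shows that at most $n^{2-(1-\eta)^2-(1+\eta)^2+o(1)}$ pairs have $Z_i\le-1+\eta$ and $R_{ij}>1+\eta$. This is polynomially smaller than the number of vertices with $Z_i\le-1+\eta$ supplied by (a). So (e) holds.

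For (f), take $Q=Q_1$ and condition on the truncated rows outside $Q$. By (a), the set $I=\{i\in V_\alpha\setminus Q:Z_i^Q\ge z\}$ has size at least $n^{1-z^2-o(1)}$. For $j\in V_\beta\cap Q$, the counts

$$N_j=\mathbf 1\{Z_j^Q\ge z'\}\,\big|\{i\in I:G_{ij}^Q\ge g\}\big|$$

are independent. With $M=|I|n^{-g^2}$, Lemma 3 gives

$$\mathbb EN_j=n^{-z'^2+o(1)}M,\qquad \mathbb EN_j^2\le n^{-z'^2+o(1)}(M+M^2).$$

The variance of $\sum_jN_j$ divided by its squared mean is at most $n^{z'^2-1+o(1)}(1+1/M)$, which tends to zero. Chebyshev's inequality gives (f). □

### 4.3. Lower Bounds

*Proof of Theorem 2, part 2.* Fix a small $\eta>0$ and let $i_1,i_2$ be the vertices of Lemma 4(e). We show that, for some fixed $\varepsilon>0$, whp every graph $H=\{ij:Y_{ij}\ge y\}$ satisfies

$$\min_{\alpha\ne\beta}|H(V_\alpha,V_\beta)|\ge n^{1-\kappa+\varepsilon}\big(\deg_H(i_1)+\deg_H(i_2)\big). \tag{12}$$

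Here $H(V_\alpha,V_\beta)$ is the set of edges between the two blocks.

This suffices. Kernel weights are non-negative combinations of such graphs, so (12) holds for all kernel weights at once. If a non-trivial coarsening were recovered, Lemma 1 and (10) would give the contradiction

$$n^{1-\kappa+\varepsilon}\nu\le\lambda\min_{\alpha\ne\beta}W_{\alpha\beta}\le n^{1-\kappa+o(1)}\nu.$$

To prove (12), we may assume that $i_1$ or $i_2$ has an edge. Let $t\in[0,1+\eta]$ be the positive part of the smallest $R_{ij}$ over edges $ij$ with $i\in\{i_1,i_2\}$. Lemma 4(b) and (11) give

$$\deg_H(i_1)+\deg_H(i_2)\le n^{1-t^2+3\eta},\qquad y\le bt-a+\eta. \tag{13}$$

Let $x$ be the least non-negative multiple of $\eta$ with $x\ge bt-a+\delta+2\eta$. Every cross pair with $X_{ij}\ge x$ is an edge of $H$. Put $\varepsilon_0=\min\{\delta^*-\delta,\sqrt\kappa\}>0$. By (9),

$$x\le\sqrt{\kappa+t^2}-\varepsilon_0+O(\eta),\qquad\text{so}\qquad x^2\le\kappa+t^2-\varepsilon_0^2+O(\eta).$$

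In particular $x<\sqrt2$, and only finitely many values of $x$ can occur. Apply Lemma 4(f) with $(z,z',g)=x(a,a,\sigma)$. Since $2a^2+\sigma^2=1$, it gives at least $n^{2-x^2-o(1)}$ edges between any two blocks. Together with (13), this proves (12) with $\varepsilon=\varepsilon_0^2/2$ when $\eta$ is small. □

*Proof of Theorem 3.* Here $\kappa=1/4$. It suffices to prove (12) when $H$ is the intersection of $\{ij:Y_{ij}\ge y\}$ with a $k$-nearest-neighbour graph. Define $t$ as before, so that (13) holds. Let $t'$ be the least multiple of $\eta$ with $t'\ge t+2\eta$.

By (11), each vertex $l$ ranks the other vertices $j$ by $R_{lj}-S\mathbf 1_{\rm cross}+o(1)$, with larger values nearer. The edge $ij$ that defines $t$ satisfies

$$R_{ij}\le t,\qquad R_{ji}=R_{ij}+\frac ab(Z_i-Z_j)\le t+\eta+o(1).$$

One of its ends is among the $k$ nearest neighbours of the other. If $t'<1$, Lemma 4(b) therefore gives $k\ge n^{1-t'^2-o(1)}$.

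Put $x=t'+S+2\eta$. For small $\eta$, the hypotheses give $xa/b<1$ and $x^2<2$. Apply Lemma 4(f) with $(z,z',g)=(0,xa/b,x\sigma/b)$. It supplies $n^{2-x^2-o(1)}$ pairs $(l,j)\in V_\alpha\times V_\beta$ with $Z_l\ge0$ and $R_{lj}\ge x$. By (13), they all have $Y_{lj}\ge y$. Any vertex $j'$ at least as near to $l$ as $j$ is must have $R_{lj'}\ge t'+\eta$.

If $t'<1$, there are fewer than $k$ such $j'$ by Lemma 4(b), so all these pairs are edges of $H$. If $t'\ge1$, Lemma 4(d) shows that all but a vanishing fraction of the pairs have no such $j'\ne j$, and those pairs are edges of $H$. In both cases

$$|H(V_\alpha,V_\beta)|\ge n^{2-(t+S)^2-O(\eta)}.$$

Finally, $(t+S)^2-t^2\le2S+S^2+O(\eta)$ and $2S+S^2<1/4$. So (12) follows from (13) for small $\eta$. □

### 4.4. Matching Kernels

It remains to verify (8) for suitable kernels. The weighted degrees can differ by powers of $n$, so we let $\rho_i$ depend on $Z_i$.

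**Lemma 5.** *Fix $\zeta>0$, $z_0\ge0$ and $z_1\in[0,1)$. Fix continuous functions $g\ge0$ and $\psi$ on $[-1,1]$, extended by their endpoint values. Let $F\ge0$ be non-decreasing, possibly depending on $n$. Assume that*

(i) $z_0^2+\max g^2<1$;

(ii) $F(az+az_0+\sigma g(z))\ge n^{\psi(z)}$ *for all* $z\in[-1,1]$;

(iii) $\max\psi\le1-z_1^2+\min_{z\ge z_1}\big(\psi(z)-g(z)^2\big)$.

*Then whp any weights with $w_{ij}\ge F(X_{ij}+\zeta)$ within blocks satisfy (8), with*

$$\chi=n^{-o(1)},\qquad \rho_i=n^{1+\psi(Z_i)-z_0^2-g(Z_i)^2}.$$

*Proof.* Every pair of vertices avoids one of $Q_1,Q_2,Q_3$. By (7), therefore,

$$\operatorname{Var}_\rho(\phi;V_\alpha)\le\sum_{\ell=1}^3\operatorname{Var}_\rho(\phi;V_\alpha\setminus Q_\ell).$$

So it suffices to fix $Q=Q_\ell$ with $\ell\le3$ and prove (8) with $U=V_\alpha\setminus Q$ on the right side. We may use $Z_i^Q$ in the definition of $\rho_i$, since this changes it by a factor $n^{o(1)}$. For $i\in U$ put

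$$m_i=n^{\psi(Z_i^Q)},\qquad g_i=g(Z_i^Q),\qquad M=\sum_{i\in U}m_in^{-g_i^2}.$$

Condition on the truncated rows of $U$. Whp they are regular and, by Lemma 4(a) and (iii), $\max_i m_i\le n^{o(1)}M$.

For $j\in V_\alpha\cap Q$, let $I_{ij}$ be the indicator of $\{Z_j^Q\ge z_0,\ G_{ij}^Q\ge g_i\}$, and put $M_j=\sum_{i\in U}m_iI_{ij}$. The quadratic forms

$$B_j(\phi)=\min_x\sum_{i\in U}m_iI_{ij}(\phi_i-x)^2=\frac1{M_j}\sum_{i<i'\in U}m_im_{i'}I_{ij}I_{i'j}(\phi_i-\phi_{i'})^2$$

are conditionally independent, where $B_j=0$ if $M_j=0$. By (ii), whp $w_{ij}\ge m_iI_{ij}$ for all these pairs. Taking $x=\phi_j$ shows that the left side of (8) is at least $\sum_jB_j(\phi)$.

Lemma 3 with two and three conditioned rows gives

$$\Pr(I_{ij}I_{i'j}=1)=n^{-z_0^2-g_i^2-g_{i'}^2+o(1)},$$

$$\mathbb E[M_j\mid I_{ij}I_{i'j}=1]\le m_i+m_{i'}+n^{o(1)}M\le n^{o(1)}M.$$

Apply Jensen's inequality to $1/M_j$ and sum over the $n^{1-o(1)}$ values of $j$. By (7),

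$$\mathbb E\sum_jB_j(\phi)\ge n^{-o(1)}\operatorname{Var}_\rho(\phi;U).$$

By (i), there is a fixed $\varepsilon>0$ with $m_i\le n^{-\varepsilon}\rho_i$. Hence $B_j(\phi)\le n^{-\varepsilon}\operatorname{Var}_\rho(\phi;U)$.

We now use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite matrices of dimension at most $n$ have norm at most $R$, and that their expected sum is at least $\mu I$. Then their sum is at least $\mu I/2$ with probability at least $1-ne^{-\mu/(8R)}$. Apply this to functions on $U$ modulo constants, with squared norm $\operatorname{Var}_\rho(\cdot\,;U)$, taking $R=n^{-\varepsilon}$ and $\mu=n^{-o(1)}$. □

*Proof of Theorem 2, part 1.* Choose $\zeta>0$ with $\delta'=\delta-3\zeta>\delta^*$. We use kernel weights $w_{ij}=F(Y_{ij}+2\zeta)$. By (11), they are at least $F(X_{ij}+\zeta)$ within blocks and at most $F(X_{ij}-\delta')$ on cross pairs.

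We will choose $F$ satisfying Lemma 5, a deterministic number $\rho_*$ and a fixed $\varepsilon>0$ such that whp

$$\rho_i\ge\rho_*,\qquad e_i\le n^{-\varepsilon+o(1)}\rho_i,\qquad E\le n^{1-\kappa-\varepsilon+o(1)}\rho_*. \tag{14}$$

Given (14), take $\lambda=\nu n^{\varepsilon/2}/\rho_*$. Then $\lambda E/N\le\nu n^{-\kappa-\varepsilon/2+o(1)}$, which is negligible compared with (10). Also

$$\frac{\|x_i-c_\alpha\|}{\lambda}+\frac EN+e_i\le n^{-\varepsilon/2+o(1)}\rho_i,$$

while $\chi/(2+\log T)=n^{-o(1)}$. So Lemma 2 gives perfect recovery.

In both cases below, $z$ denotes $Z_i$ clipped to $[-1,1]$. By Lemma 4(a), clipping changes it by $o(1)$.

*Case $p_0<1/4$: a Gaussian kernel.* Let $\gamma=\sqrt\kappa/a$ and $F(y)=n^{2\gamma y}$. The weights are then a constant multiple of a Gaussian kernel. Put $t=\gamma b$, so that $t<2\sqrt\kappa\le1$ and $\gamma^2=\kappa+t^2$. Take

$$z_0=z_1=\sqrt\kappa,\qquad g\equiv\gamma\sigma,\qquad \psi(z)=\min\{2\sqrt\kappa\,z+2t^2,\ 1+2\kappa+t^2\}.$$

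Condition (i) holds because $z_0^2+g^2=t^2$. The first expression in $\psi$ is exactly the exponent on the left of (ii). The right side of (iii) equals $1+2\kappa+t^2$. Thus Lemma 5 applies, with

$$\log_n\rho_i=\min\{2\sqrt\kappa\,z+1+t^2,\ 2+2\kappa\},\qquad \rho_*=n^{1+t^2-2\sqrt\kappa}.$$

By (9), $\varepsilon=2\gamma\delta'-2\sqrt\kappa-2\kappa$ is positive. Summing over the levels of $X_{ij}$ with Lemma 4(c) gives

$$E\le n^{2+\gamma^2-2\gamma\delta'+o(1)}=n^{1-\kappa-\varepsilon+o(1)}\rho_*.$$

Summing over the levels of $R_{ij}$ with Lemma 4(a,b) gives

$$\log_ne_i\le2\sqrt\kappa\,(z-1)-2\kappa-\varepsilon+\max\{1+t^2,\ 2\sqrt2\,t\}+o(1).$$

We have $2\sqrt2\,t-1-t^2\le t\le2\sqrt\kappa$. The maximum is also at most $2+t^2\le2+4\kappa$. These two bounds show that $\log_ne_i$ lies at least $\varepsilon-o(1)$ below both expressions in $\log_n\rho_i$. So (14) holds.

*Case $p_0\ge1/4$: a 0/1 kernel.* Here $\kappa=1/4$ and $a^2\le1/5$, so $ab\le2/5$ and $\sigma^2\ge3/5$. Since the minimum in (9) is at $t=1$, we can fix $t\in[2/3,1)$ with

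$$bt-a+\delta'>\sqrt{\kappa+t^2}. \tag{15}$$

Let $F(y)=\mathbf 1\{y\ge bt-a\}$. Write $u=a(1+z)\in[0,2a]$ and $g_0=t\sigma/b$, and take

$$z_0=ta/b,\qquad z_1=0,\qquad g(z)=(g_0-u/\sigma)_+,\qquad \psi\equiv0.$$

Then $z_0^2+\max g^2=t^2$ and $az+az_0+\sigma g(z)\ge bt-a$, which gives (i)–(iii). Using $t\sigma^2\ge ab$,

$$\log_n\rho_i=1-t^2+g_0^2-g(z)^2\ge1-t^2+\min\Big\{g_0^2,\frac{tu}b\Big\}\ge1-t^2+\frac{tu}{2b}.$$

Take $\rho_*=n^{1-t^2}$. Lemma 4(c) gives $E\le n^{2-(bt-a+\delta')^2+o(1)}$. By (15), this is the third bound of (14) for small $\varepsilon$.

By (9), $\varepsilon_1=\delta'-3a/2$ is positive. A cross pair $ij$ of positive weight has

$$R_{ij}\ge t+\frac{\delta'-u}b-o(1)\ge t-\frac u{4b}+\varepsilon_1-o(1).$$

Lemma 4(b) and the tangent inequality $y_+^2\ge t^2+2t(y-t)$ give

$$\log_ne_i\le\max\Big\{0,\ 1-t^2+\frac{tu}{2b}-2t\varepsilon_1\Big\}+o(1).$$

Thus the second bound of (14) holds for every $\varepsilon\le\min\{1-t^2,2t\varepsilon_1\}$. □

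### 4.5. Comparison with Other Methods

For fixed $K$ and $p>q$, a convex relaxation of maximum likelihood recovers the blocks once $(p-q)^2\ge Cp\log n/n$, for a suitable constant $C$ (Chen & Xu, 2016). Theorem 2 places SON with the best kernel polynomially far from this.

**Dense graphs.** At any limiting density in $(0,1)$, kernel weights need $|p-q|$ of order at least $(\log n/n)^{1/4}$. By Theorem 3, so do nearest-neighbour kernel weights. At density $1/2$ the two lower bounds coincide at $S=\sqrt5/2-1$, so nearest neighbours do not even improve the constant there.

**Sparse graphs.** Take $K=2$ and $p=2q=(C\log n/n)^{1/3}$. Then $S=\sqrt{C/24}$ and $\theta=2/3$, so the kernel threshold is $C=4(1+\sqrt6)^2$. This corresponds to average degree of order $n^{2/3}(\log n)^{1/3}$. The likelihood relaxation needs only order $\log n$.

**Distance thresholding.** Suppose that $\delta<\sqrt2+a-b$. The argument following (13) shows that whp every graph $\{ij:Y_{ij}\ge y\}$ without isolated vertices contains a cross pair. Hence single linkage fails. Since $\delta^*\le\sqrt{1+\kappa}+a-b$, there is always a range in which weighted SON succeeds and single linkage does not. At density $1/2$ this range contains $\sqrt5/2-1<S<\sqrt2-1$.

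## 5. Conclusions

For planted partitions with a fixed number of equal blocks, and under the stated conditions on $p$ and $q$, we found the recovery threshold of SON with unit weights and with the best non-increasing distance kernel. The gap between SON and the best algorithms for this model comes from the formulation, so no sharper analysis or faster solver can close it.

The results concern raw adjacency rows and do not cover weights built from a spectral embedding. For weighted SON they rule out exact recovery of the blocks or of a coarsening, and they leave almost perfect recovery open. The sharp nearest-neighbour threshold away from density $1/2$ also remains open.
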